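# The price of limited reinforcement: Near-optimal performance and query bounds for Bayes-risk active learning in POMDPs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Partially observable Markov decision process; Active learning; Bayesian methods; Lower bounds

## Abstract

An agent in an unknown Partially Observable Markov Decision Process (POMDP) can protect itself by paying a fee $\xi$ to ask an expert for the optimal action. Doshi-Velez, Pineau and Roy showed that asking whenever the Bayes risk is high yields a value within about $\xi/(1-\gamma)$ of optimal. That guarantee does not improve with experience.

We show that the same rule, with a decreasing threshold, has an average gap over $K$ episodes of

$$\tilde O\Big(\frac{1}{1-\gamma}\min\Big\{\xi,\sqrt{\xi d/K}\Big\}\Big),\qquad d=|S||A|(|S|+|O|),$$

with all fees included. The bound holds for every prior and needs no reward feedback or observability assumption. It is optimal in all parameters up to logarithmic factors, provided that $|S|$ and $1/(1-\gamma)$ are at least polylogarithmic in the problem parameters. In the same sense, $\tilde\Theta(d/((1-\gamma)\zeta))$ queries are necessary and sufficient to keep the expected loss of every action below $\zeta$. Finally, we bound the number of queries over an infinite lifetime under Dirichlet priors or bounded episodes, and show that in general this number can be infinite.

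## 1. Introduction

A dialog system or assistive robot seldom knows the POMDP in which it acts. Its user may be unable to supply numerical rewards or to name the hidden state, yet be able to say what the system should do next. Doshi-Velez, Pineau and Roy [1] designed an agent around such *policy queries*. It maintains a posterior over models, estimates the expected loss of each action from sampled models, and asks for help when every action looks too risky.

With rewards scaled to $[0,1]$, their performance theorem [1, Theorem 6.4] states that

$$V'>\eta\Big(V^*-\frac{\xi}{1-\gamma}\Big),\qquad \eta=\frac{(1-\delta)(1-\gamma)}{1-\gamma(1-\delta)}.\tag{1}$$

Here $V'$ is the agent's value, $\xi$ is the fee for a query, and $\delta$ is the probability that a risk estimate fails. A companion result [1, Theorem 6.5] asserts that the agent asks finitely many queries, without giving a number.

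Three questions remain. The first is whether learning provably pays. An agent that asks at every step already has value $V^*-\xi/(1-\gamma)$, so (1) cannot distinguish a learner from an agent that depends on the expert forever.

The second is how much help is needed. A grid over the parameters does not answer this, because two nearly identical models can assign very different beliefs to the same history.

The third is whether another agent could do much better. When the state is visible, one query per state is enough to act optimally. It is not clear how much partial observability adds to this cost.

In this work we answer these questions up to logarithmic factors. Theorem 6.2 replaces the constant gap in (1) by one that decreases as $K^{-1/2}$, and Corollary 6.3 removes the dependence on a prior. Theorem 6.6 bounds the number of queries. Theorem 7.2 shows that no agent substantially improves on the performance bound or on the general query bound. Theorem 7.3 shows that the finiteness claim of [1] needs an additional hypothesis. Along the way, the number of sampled models per decision falls from quadratic to nearly linear in the inverse accuracy.

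## 2. The POMDP model

The sets $S$, $A$ and $O$ of states, actions and observations are finite and known, with $|A|,|O|\ge2$. The discount factor $\gamma\in[0,1)$ is also known. A model $m$ consists of an initial distribution $b_0$, transition probabilities $T(s,a,s')$, observation probabilities $\Omega(s',a,o)$ and rewards $R(s,a)\in[0,1]$. We write

$$\Lambda=\frac1{1-\gamma},\qquad d=|S||A|(|S|+|O|).$$

A model has at most $2d$ numerical parameters. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

A history $h$ lists the actions and observations of the current episode. Given $h=(a_0,o_1,\dots,a_{j-1},o_j)$, a path of hidden states $s_0,\dots,s_j$ has weight

$$b_0(s_0)\prod_{i=1}^jT(s_{i-1},a_{i-1},s_i)\,\Omega(s_i,a_{i-1},o_i).\tag{2}$$

The history is *possible* under $m$ if some path has positive weight. The belief $b_m(h)$ is then obtained by summing the weights according to the final state and normalizing. With $V_m^*$ and $Q_m^*$ the optimal discounted value functions, the *loss* of an action is

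$$\Delta_m(h,a)=V_m^*(b_m(h))-Q_m^*(b_m(h),a)\in[0,\Lambda].$$

Our sign convention is opposite to that of [1].

## 3. Bayesian model of POMDP uncertainty

The true model is drawn once from an arbitrary known prior. The agent never observes rewards. We number its steps $t=1,2,\dots$ across episodes, and write $\mathcal F_t$ for its information at the start of step $t$ and $h_t$ for the current history. The Bayes risk of an action is

$$BR_t(a)=\mathbb E[\Delta_m(h_t,a)\mid\mathcal F_t].$$

Episodes may end by any rule that depends only on the visible history and on independent coins. This includes reaching a visible goal, reaching a length limit, and never ending. Each new episode starts from $b_0$.

When comparing values we use *geometric restarts*: after each step the episode ends with probability $1-\gamma$. An episode then has expected length $\Lambda$, and its expected total reward is exactly the discounted value that appears in (1).

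## 4. Policy queries

At any step the agent may pay $\xi\in(0,1]$ to be told an action $\pi_m(h_t)$ with $\Delta_m(h_t,\pi_m(h_t))=0$. As in [1], the expert knows the model and the history but not the hidden state. Its tie-breaking is arbitrary, and we regard the function $\pi_m$ as part of $m$.

Let $q_t$ indicate a query at step $t$, and let $\Delta_t$ be the loss of the action taken. Let $V^*=\mathbb E\,V_m^*(b_0)$, and let $V_k'$ be the expected reward in episode $k$ minus the expected fees in that episode. Under geometric restarts,

$$V^*-V_k'=\mathbb E\sum_{t\text{ in episode }k}(\Delta_t+\xi q_t).\tag{3}$$

To see this, note that answers are functions of the model and the history. Given $m$ and everything the agent knows, the hidden state therefore has law $b_m(h_t)$. The conditional expectation of the reward plus $\gamma$ times the next optimal value is then $V_m^*(b_m(h_t))-\Delta_t$, and summing over the episode gives (3).

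## 5. Solution approach

Table 1 gives the agent. It is the Bayes-risk rule of [1] with two changes: the risk threshold is separated from the fee, and the sample size is different. We assume independent samples from the posterior. We also assume a deterministic solver that, given $\zeta$, returns $\hat\Delta_m(h,a)\in[0,\Lambda]$ within $\zeta/8$ of $\Delta_m(h,a)$.

**Table 1.** Bayes-risk action selection with a threshold schedule.

> Fix $\delta\in(0,1/8]$ and thresholds $\zeta_k\in(0,1]$. At step $t$, in episode $k$, set $\zeta=\zeta_k$.
>
> 1. Draw $n_t=\big\lceil 24\frac{\Lambda}{\zeta}\ln\frac{|A|\Lambda t^2}{\delta\zeta}\big\rceil$ models from the posterior.
> 2. For each action $a$, let $\widehat{BR}_t(a)$ be the average of $\hat\Delta_m(h_t,a)$ over these models.
> 3. If $\min_a\widehat{BR}_t(a)\le\zeta/2$, take a minimizing action. Otherwise query the expert and take the action it names.

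The sample size in [1, Lemma 6.3] is at least of order $(\Lambda/\zeta)^2\ln(1/\delta)$ for accuracy $\zeta$. A nearly linear size suffices because losses are nonnegative and the risk is needed only to within a constant factor.

## 6. Performance and policy query bounds

### 6.1. Performance bounds

#### 6.1.1. Expected loss for a single action

**Lemma 6.1.** *Consider a step $t$ with threshold $\zeta$, and condition on $\mathcal F_t$.*

1. *The probability of taking, without a query, an action with $BR_t(a)>7\zeta/8$ is at most $\delta\zeta/(\Lambda t^2)$.*
2. *If $\min_aBR_t(a)\le\zeta/8$, the probability of a query is at most $\delta/t^2$.*
3. *We have $\mathbb E[\Delta_t\mid\mathcal F_t]\le\zeta$. If $\zeta\le\xi$, then also $\mathbb E[\Delta_t+\xi q_t\mid\mathcal F_t]\le(1+\delta)\xi$.*

**Proof.** Let $X$ be a sum of independent variables in $[0,1]$. The multiplicative Chernoff bounds give $\Pr(X\le2\mu/3)\le e^{-\mu/18}$ if $\mathbb EX\ge\mu$, and $\Pr(X\ge2\mu)\le e^{-\mu/3}$ if $\mathbb EX\le\mu$. We apply them to $X=n_t\widehat{BR}_t(a)/\Lambda$.

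If $BR_t(a)>7\zeta/8$, the estimate has mean at least $3\zeta/4$. It is then at most $\zeta/2$ with probability at most $e^{-n_t\zeta/(24\Lambda)}$. A union bound over actions proves part 1.

If $BR_t(a)\le\zeta/8$, the estimate has mean at most $\zeta/4$. It exceeds $\zeta/2$ with probability at most $e^{-n_t\zeta/(12\Lambda)}$, which proves part 2.

Given $\mathcal F_t$, the samples are independent of the true model. An action $a$ chosen without a query therefore has expected loss $BR_t(a)$, while the expert's action has loss zero. The event in part 1 contributes at most $\delta\zeta\le\zeta/8$ to the expected loss. Part 3 follows. □

#### 6.1.2. Overall performance bound

We now state the main upper bound. Its proof uses Theorem 6.6, which is proved in Section 6.2 without reference to this subsection.

**Theorem 6.2.** *Let $\ell_k=\ln(ed\Lambda k/\xi)$, and run the agent of Table 1 under geometric restarts with*

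$$\zeta_k=\min\Big\{\xi,\sqrt{\xi d\ell_k/k}\Big\}.$$

*For every prior and every episode $k$,*

$$V_k'\ge V^*-\frac{(1+\delta)\xi}{1-\gamma}.\tag{4}$$

*Moreover, for every $K$,*

$$\frac1K\sum_{k=1}^KV_k'\ \ge\ V^*-\frac{C}{1-\gamma}\min\Big\{\xi,\sqrt{\frac{\xi d\,\ell_K}{K}}\Big\}.\tag{5}$$

**Proof.** Whether step $t$ belongs to episode $k$ is determined by $\mathcal F_t$, and an episode has expected length $\Lambda$. So (4) follows from (3) and Lemma 6.1. It implies (5) when $\zeta_K=\xi$.

Suppose that $\zeta_K<\xi$, so that $K\zeta_K^2=\xi d\ell_K$. By Lemma 6.1, the expected loss in the first $K$ episodes is at most

$$\Lambda\sum_{k\le K}\zeta_k\le2\Lambda\sqrt{\xi d\ell_KK}=2\Lambda K\zeta_K.$$

The thresholds are nonincreasing and $\zeta_K\ge\xi/K$. Theorem 6.6(a), with $\zeta=\zeta_K$, therefore bounds the expected fees by $C\xi d\Lambda\ell_K/\zeta_K=C\Lambda K\zeta_K$. Adding the two bounds and using (3) proves (5). □

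The threshold has to decrease. Consider one state and two actions whose rewards are equally likely to be $(\xi,0)$ or $(0,\xi)$. The exact Bayes-risk rule with threshold $\xi$ never asks, and it loses $\xi\Lambda/2$ in every episode.

The guarantees of [1] are averages over the prior. Because (5) is uniform in the prior, it also yields a guarantee for each individual model.

**Corollary 6.3.** *For every $K$ there is a randomized agent that satisfies (5), with $V^*=V_m^*(b_0)$, for every fixed model $m$ and every optimal expert.*

**Proof.** A deterministic agent assigns one of finitely many decisions to each of countably many transcripts. Such agents form a compact metrizable space in the product topology. For fixed $m$, the average gap is continuous on this space, since the expected contribution of steps after time $n$ tends to zero uniformly.

The gap is thus affine and continuous on the compact convex set of mixtures of agents. It is also affine in a finitely supported prior. By the minimax theorem [2], the minimum over mixtures of the supremum over such priors equals the supremum of the minimum. Theorem 6.2 bounds the latter. □

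### 6.2. Policy query bounds

#### 6.2.1. The information in a policy query

A *code* is a partition of the models into countably many measurable cells. Let $Z$ be the cell of the true model and $\operatorname{Ent}(Z)$ its entropy in nats. Fix $\zeta\in(0,1]$. A cell *resolves* a history $h$ if

$$|\Delta_m(h,a)-\Delta_{m'}(h,a)|\le\zeta/16$$

for all actions $a$ and all $m,m'$ in the cell under which $h$ is possible.

**Lemma 6.4.** *Consider a set of steps, specified by their episode numbers and positions within episodes, at which all thresholds are at least $\zeta$. Let $N$ be the number of queries at these steps. Let $U$ be the number of these steps at which $Z$ does not resolve $h_t$. Then*

$$\mathbb EN\le1+\frac{16\Lambda}{\zeta}\big(\operatorname{Ent}(Z)+\mathbb EU\big).$$

**Proof.** By Lemma 6.1, the expected number of queries at steps with $\min_aBR_t(a)\le\zeta/8$ is at most $\sum_t\delta/t^2<1$.

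Consider any other step and condition on $\mathcal F_t$. Let $\mu$ be the law of the answer $Y=\pi_m(h_t)$, and let $I_t$ be the mutual information between $Y$ and $Z$. Let $G_z$ be the set of actions that are optimal at $h_t$ in some model of cell $z$ under which $h_t$ is possible. Given $Z=z$, the answer lies in $G_z$. Hence

$$I_t=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Y\mid Z)\,\big\|\,\mu\big)\ge\mathbb E[-\ln\mu(G_Z)]\ge\sum_a\mu(a)\Pr(a\notin G_Z).$$

Let $u_t$ be the probability that $Z$ does not resolve $h_t$. If $Z$ resolves $h_t$ and $a\in G_Z$, the true loss of $a$ is at most $\zeta/16$. Therefore

$$\frac\zeta8<\sum_a\mu(a)BR_t(a)\le\frac\zeta{16}+\Lambda(I_t+u_t).$$

It follows that $q_t\le(16\Lambda/\zeta)(q_tI_t+u_t)$.

The decision to query is independent of $m$ given $\mathcal F_t$, so a query reveals $I_t$ nats about $Z$. The chain rule gives $\sum_t\mathbb E[q_tI_t]\le\operatorname{Ent}(Z)$. Summing over the chosen steps completes the proof. □

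The lemma does not require the models in a cell to agree on an optimal action. This is why no margin assumption is needed. To construct codes, we use the following criterion, in which

$$\kappa=\frac{\zeta}{48d\Lambda^2}.$$

**Lemma 6.5.** *If corresponding parameters of $m$ and $m'$ differ by at most $\kappa$, and $\|b_m(h)-b_{m'}(h)\|_1\le\kappa$, then $|\Delta_m(h,a)-\Delta_{m'}(h,a)|\le\zeta/16$ for all $a$.*

**Proof.** Run the same history-dependent policy from the two beliefs. The runs can be coupled so that they separate within $j$ transitions with probability at most $\kappa/2+jd\kappa/2$. Their values thus differ by at most

$$\sum_{j\ge0}\gamma^j\big(\kappa+\kappa/2+jd\kappa/2\big)\le\tfrac32d\Lambda^2\kappa.$$

Taking suprema over policies gives the same bound for $V^*$ and $Q^*$. The losses differ by at most $3d\Lambda^2\kappa=\zeta/16$. □

#### 6.2.2. The number of policy queries

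**Theorem 6.6.** *Suppose that the thresholds in the episodes under consideration are at least $\zeta$.*

**(a)** *For any prior and restart rule, the expected number of queries in the first $H$ steps of the first $K$ episodes is at most*

$$C\,\frac{d\Lambda}{\zeta}\ln\frac{d\Lambda H\ln(eK)}{\zeta}.$$

*Under geometric restarts, the expected number of all queries in the first $K$ episodes is at most $C\frac{d\Lambda}{\zeta}\ln\frac{d\Lambda\ln(eK)}{\zeta}$.*

**(b)** *For any prior, if episodes have at most $H$ steps, the expected number of queries over an infinite lifetime is at most*

$$C\,\frac{d\Lambda}{\zeta}\Big(d\ln(2H)+\ln\frac{d\Lambda}{\zeta}\Big).$$

**(c)** *Suppose that all transition probabilities are almost surely positive, and let $\theta_{\min}$ be the smallest nonzero entry of $b_0$, $T$ and $\Omega$. For any restart rule, the expected number of queries over an infinite lifetime is at most*

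$$C\,\frac{d\Lambda}{\zeta}\Big(\mathbb E\ln\frac1{\theta_{\min}}+\ln\frac{d\Lambda}{\zeta}\Big).$$

*In particular, if each row of $b_0$, $T$ and $\Omega$ has a Dirichlet law with parameters at least $1$ and sum at most $\omega$, the bound is $C\frac{d\Lambda}{\zeta}\ln\frac{\omega d\Lambda}{\zeta}$.*

**Proof.** In each case we construct a code and apply Lemmas 6.4 and 6.5.

**(a)** Put $\sigma=\kappa/(16H)$ and $\tau=\kappa/(68KH^2d)$. Call a probability parameter *small* if it is at most $\tau$. The code records which parameters are small, the integer $\lfloor\ln(1/\theta)/\sigma\rfloor$ for every other probability $\theta$, and $\lfloor R(s,a)/\kappa\rfloor$ for every reward. Parameters within a cell differ by at most $\kappa$, and

$$\operatorname{Ent}(Z)\le2d\ln\Big(2+\frac{\ln(1/\tau)}{\sigma}\Big)\le Cd\ln\frac{d\Lambda H\ln(eK)}{\zeta}.$$

It remains to show that $\mathbb EU\le1$.

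Each relevant path weight (2) has at most $2H$ factors. Call a path *clean* if none of its factors is small, and let $f_m(h)$ be the total weight of clean paths. Define the *envelope* of the cell by replacing small parameters by $\tau$ and parameters with code $i$ by $e^{-i\sigma}$. Let $g(h)$ be the total envelope weight of the paths that are not clean.

Suppose that $h$ is possible under the true model $m$ and that

$$g(h)\le(\kappa/16)f_m(h).\tag{6}$$

Every $m'$ in the cell has $f_{m'}(h)\ge e^{-2H\sigma}f_m(h)\ge f_m(h)/2>0$. Paths that are not clean therefore carry at most a fraction $\kappa/8$ of its weight. Discarding them changes its belief by at most $\kappa/4$ in $\ell_1$.

For two models in the cell, the beliefs computed from clean paths agree coordinatewise within a factor $e^{4H\sigma}=e^{\kappa/4}$. Their distance is at most $\kappa/2$. The full beliefs are thus within $\kappa$, so (6) implies that the cell resolves $h$.

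To bound the probability that (6) fails, fix an episode and a position in it. Condition on $m$, on the earlier episodes, and on the coins of the agent and of the restart rule. Actions are then functions of the preceding observations. A history that violates (6) has probability at most

$$f_m(h)+g(h)\le17g(h)/\kappa.$$

Every row of the envelope sums to at most $e^\sigma+d\tau\le e^{2\sigma}$, and its small entries sum to at most $d\tau$. Choose the position of a small factor, and sum over states and observations from the last factor backwards. This gives

$$\sum_hg(h)\le2Hd\tau e^{4H\sigma}\le4Hd\tau.$$

Summing over the $KH$ positions, we obtain $\mathbb EU\le68KH^2d\tau/\kappa=1$.

Under geometric restarts, take $H=\lceil\Lambda\ln(eK\Lambda)\rceil$. The expected number of steps left uncounted is $K\Lambda\gamma^H\le1$.

**(b)** Over an infinite lifetime, rare histories cannot be ignored. We therefore record comparisons between path weights. Put $\sigma=\kappa/8$ and $i_{\max}=\lceil\sigma^{-1}\ln(8|S|^H/\kappa)\rceil$. Let $v$ be the vector of logarithms of the nonzero probability parameters. The code records:

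- which probabilities are zero;
- all parameters on a grid of mesh $\kappa$;
- the sign of $n\cdot v+i\sigma$, for all integer vectors $n$ with $\|n\|_\infty\le2H$ and all integers $0\le i\le i_{\max}$.

For each pattern of zeros there are $M\le(4H+1)^{2d}(i_{\max}+1)$ such affine functions. An arrangement of $M$ hyperplanes in dimension at most $2d$ has at most $(2M+1)^{2d}$ faces. Consequently

$$\operatorname{Ent}(Z)\le Cd\big(d\ln(2H)+\ln(1/\kappa)\big).$$

Take two models in one cell and a possible history. The logarithm of a ratio of positive path weights has the form $n\cdot v$. The signs with $i=0$ therefore show that the two models share a path of maximum weight. In each model, divide all weights by the weight of this path.

The two rescaled weights of any path either agree within a factor $e^\sigma$, or are both at most $\kappa/(8|S|^H)$. There are at most $|S|^H$ paths. The rescaled, unnormalized beliefs $f,f'$ thus satisfy

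$$\|f-f'\|_1\le(\kappa/4)\|f\|_1+\kappa/8,\qquad\|f\|_1\ge1.$$

After normalization their distance is at most $2\|f-f'\|_1/\|f\|_1\le\kappa$. Hence $U=0$.

**(c)** We may assume that $\mathbb E\ln(1/\theta_{\min})$ is finite. Put $r=\lceil\ln(1/\theta_{\min})\rceil$ and $w=e^{-r}$. The code records $r$, the pattern of zeros, and all parameters on a grid of mesh $\kappa w^2/8$. A nonnegative integer variable has entropy at most one plus its mean, so

$$\operatorname{Ent}(Z)\le Cd\big(\mathbb Er+\ln(1/\kappa)\big).$$

Within a cell, the logarithms of corresponding nonzero probabilities differ by at most $\sigma=\kappa w/8$.

For vectors with a common support, Hilbert's projective distance is $\max_s\ln(b_s/b'_s)-\min_s\ln(b_s/b'_s)$, with $s$ ranging over that support. By Birkhoff's theorem [3], a matrix with entries in $[w,1]$ contracts this distance by a factor at most $(1-w)/(1+w)$. Normalization and multiplication by common observation probabilities do not increase it.

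The distance $\varrho_j$ between the beliefs of two models in a cell after $j$ transitions therefore satisfies

$$\varrho_0\le2\sigma,\qquad\varrho_{j+1}\le(1-w)\varrho_j+4\sigma.$$

So $\varrho_j\le4\sigma/w=\kappa/2$ for all $j$. The $\ell_1$ distance is at most $e^{\kappa/2}-1\le\kappa$, and $U=0$.

In the Dirichlet case, a nonconstant entry has a Beta law with both parameters in $[1,\omega]$. It stochastically dominates $\mathrm{Beta}(1,\omega)$, so it is at most $x$ with probability at most $\omega x$. A union bound and integration give $\mathbb E\ln(1/\theta_{\min})\le1+\ln(2d\omega)$. □

## 7. Lower bounds

We first construct a family of POMDPs on which every agent needs nearly the resources allowed by Theorems 6.2 and 6.6(a). We then give a small POMDP on which queries never stop. Restarts are geometric throughout this section.

### 7.1. Learning hidden tables

The construction stores nearly $d$ unknown bits in the transition or observation probabilities. They determine rare occasions on which the usual action is fatal. Until the agent has acquired nearly $d$ bits of information, it cannot anticipate these occasions, and so each query tells it very little.

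We use the following inequality of Kahn, Kalai and Linial [4]; see also [5]. Let $X\subseteq\{0,1\}^n$ have density $e^{-\Phi}$. For a set $B$ of coordinates, let $\beta(B)$ be the mean of $(-1)^{\sum_{i\in B}x_i}$ over $x\in X$. Then, for $0\le\rho\le1$,

$$\sum_B\rho^{|B|}\beta(B)^2\le e^{2\rho\Phi/(1+\rho)}\le e^{2\rho\Phi}.\tag{7}$$

**Lemma 7.1.** *Let $K\ge1$ and $\zeta\in(0,1]$, and let $\lambda\ge\log_2(dK\Lambda/\zeta)$ be an integer. Suppose that*

$$|S|\ge320\lambda^4,\qquad\Lambda\ge80\lambda^3.\tag{8}$$

*There is a prior with the following property. For any agent, let $\mathcal L$ be its expected total loss and $\mathcal N$ its expected number of queries in the first $K$ episodes. Then*

$$\mathcal L\ge\frac{K\Lambda\zeta}{160\lambda^4}\qquad\text{or}\qquad\mathcal N+2\lambda\mathcal L\ge\frac{c\Lambda}{\lambda^9}\min\Big\{K,\frac d\zeta\Big\}.$$

**Proof.** We proceed in five steps.

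**1. The models.** Set

$$L=\lceil\log_2(\Lambda/\zeta)\rceil\le\lambda,\qquad p=2^{-L},\qquad W=5\lambda^3,\qquad\alpha=\lfloor\log_2|A|\rfloor.$$

Thus $\zeta/(2\Lambda)<p\le1/\Lambda$. Let $\nu$ be the largest integer with $32\alpha W2^\nu\le|S|$. By (8), $\nu\ge1$. Put

$$J=\max\{2^\nu,\lfloor|O|/2\rfloor\},\qquad D=2^{\nu+\alpha}J.$$

Since $2^\nu\ge|S|/(320\lambda^4)$, we have $D\ge cd/\lambda^8$. Also $D\ge8$ and $\nu+\alpha\le\lambda$.

Identify $2^\alpha$ of the actions with $\{0,1\}^\alpha$. An *address* is a triple $(i,a,j)\in\{0,1\}^\nu\times\{0,1\}^\alpha\times[J]$. The unknown part of the model is a collection $x$ of $2\lambda L$ tables, each assigning a bit to each of the $D$ addresses. Under the prior, all these bits are independent and fair.

The state contains a hidden *alive* bit. It starts at $1$, never increases during an episode, and has no effect on observations. The reward equals this bit. An action is *fatal* if it sets the bit to $0$.

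An episode is divided into *rounds* of $W$ steps. A round consists of idle steps, then $L$ *stages* of $2\lambda$ *look-ups* each, and finally one *test* step. The $g$th look-up of a round uses table $x_g$ and runs as follows.

- A uniform $i\in\{0,1\}^\nu$ is stored in a register and shown to the agent one bit per step.
- A uniform *command* $\bar a\in\{0,1\}^\alpha$ is shown one bit per step. The state stores only one secretly and uniformly chosen position of $\bar a$, together with its value. The other bits are fair observation noise.
- The agent takes an action $a$. It is fatal if it differs from $\bar a$ at the stored position. An action outside $\{0,1\}^\alpha$ is always fatal and otherwise behaves as the zero string.
- A uniform pair $(j,y)\in[J]\times\{0,1\}$ is shown, and $y\oplus x_g(i,a,j)$ is added modulo $2$ to the hidden parity of the current stage. This parity starts at $0$.

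If $J=2^\nu$, the last item is implemented in $T$. One transition overwrites the register with a uniform $(j,y)$ and updates the parity, after which the register is shown bit by bit.

Otherwise it is implemented in $\Omega$. The next state keeps $i$ and a fresh fair bit $u$, which is added to the parity. The observation is $(j,u\oplus x_g(i,a,j))$ with $j$ uniform.

Let $F$ be the event that all $L$ stage parities of the round are zero. Fix distinct actions $a_0,a_1$. At the test step, the correct action is $a_1$ if $F$ holds and $a_0$ otherwise. Every other action is fatal. Actions have no effect except at command and test steps.

A look-up takes at most $2\nu+\alpha+1\le2\lambda$ steps, so a round fits in $W$ steps. The state consists of a clock, a register of $\nu+1$ bits, the stored position and value, the current parity, a flag for the earlier parities, and the alive bit. This requires $32\alpha W2^\nu\le|S|$ states.

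The expert names $\bar a$ at command steps, the correct action at tests, and $a_0$ elsewhere. It is never fatal, so it is optimal after every history. Only its answers at tests depend on $x$.

In both implementations the displayed symbols $i,\bar a,j,y$ are independent and uniform. We may regard them as drawn in advance, independently of $x$, the stored positions and the episode lengths.

**2. The agent cannot anticipate $F$.** Condition on the episode lengths and the agent's coins. At any time, the posterior of $x$ is uniform on the set $X$ of tables consistent with the answers received. Write $e^{-\Phi}$ for its density.

Call a round *complete* if its test step is reached. Call a complete round *early* if $\Phi\le D/8$ at its start. Fix an early round, and write $\Pr_r$ and $\mathbb E_r$ for conditioning also on everything seen before it.

Say that the agent *intervenes* if it disobeys a command, queries at the test, or takes an action other than $a_0$ at the test. Denote this event by $\mathsf{Int}$. With $\epsilon=2^{1-\lambda}$, we claim that

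$$\Pr\nolimits_r(F)=p,\qquad\Pr\nolimits_r(F\cap\mathsf{Int})\le p\big(\Pr\nolimits_r(\mathsf{Int})+\epsilon\big).\tag{9}$$

Each stage ends with a fresh fair bit $y$. Its parity is therefore fair given $x$ and everything preceding that bit, which proves the equality.

For a nonempty set $\Gamma$ of stages, let $B_\Gamma$ be the set of table entries at the commanded addresses $(i,\bar a,j)$ in those stages. With $n_\Gamma=2\lambda|\Gamma|$, this set is uniform among $D^{n_\Gamma}$ distinct sets of size $n_\Gamma$. Applying (7) with $\rho=4/D$ gives

$$\mathbb E_r\,\beta(B_\Gamma)^2\le e\,4^{-n_\Gamma}.$$

Hence $\Xi=\sum_{\Gamma\ne\emptyset}|\beta(B_\Gamma)|$ satisfies $\mathbb E_r\Xi\le2^L\cdot2\cdot2^{-2\lambda}\le\epsilon$.

Consider the moment at which the agent first decides to intervene, and let $s$ be the number of stages completed by then. Their commands were obeyed. No informative answer has been given in this round, so $x$ is still uniform on $X$.

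Expand the indicator that these $s$ parities vanish as a product of $s$ factors $(1\pm\chi)/2$, where each $\chi$ is the character of the entries addressed in one stage. Its conditional mean is at most $2^{-s}(1+\Xi)$. The last bit $y$ of every remaining stage has not yet been shown, so the remaining parities vanish with probability $2^{-(L-s)}$. The conditional probability of $F$ is thus at most $p(1+\Xi)$. Taking expectations over $\mathsf{Int}$ proves (9).

**3. Information accumulates slowly.** Suppose that the agent queries at a test when $F$ has posterior probability $z$. The expected increase of $\Phi$ is the binary entropy of $z$, which is at most

$$z\ln\frac1p+(1-z)\ln\frac1{1-p}\le Lz+2p.$$

By (9), the expected increase in an early round is at most $3Lp(\Pr_r(\mathsf{Int})+\epsilon)$.

Now remove the conditioning. In the first $K$ episodes, let $\mathcal R$ and $\mathcal R_e$ be the numbers of complete and early rounds. Let $\mathcal I$ be the expected number of early rounds with an intervention. We have $\epsilon\,\mathbb E\mathcal R\le\epsilon K\Lambda/W\le1$.

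If some complete round is not early, the increases of $\Phi$ in early rounds sum to more than $D/8$. By Markov's inequality,

$$\Pr(\mathcal R_e\ne\mathcal R)\le24Lp(\mathcal I+1)/D.\tag{10}$$

Call an early round a *miss* if $F$ holds and the agent does not intervene. By (9), the expected number $\mathcal M$ of misses satisfies

$$\mathcal M\ge p(\mathbb E\mathcal R_e-\mathcal I-1).\tag{11}$$

**4. Misses and interventions are costly.** An *error* is a disobeyed command or an incorrect action at a test. Let $\mathcal E$ be the expected number of episodes that contain an error.

The stored positions are independent of $x$ and of everything the agent sees. The first error of an episode is therefore fatal with probability at least $1/\alpha$. A fatal action forfeits expected reward $\gamma\Lambda\ge\Lambda/2$, so $\mathcal L\ge\Lambda\mathcal E/(2\lambda)$.

Every miss contains an error. After the first miss of an episode, the expected number of further complete rounds in which $F$ holds is at most $p\Lambda\le1$. Hence

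$$\mathcal M\le2\mathcal E\le4\lambda\mathcal L/\Lambda.\tag{12}$$

From its first error onward, an episode has $\Lambda$ steps in expectation. So the expected number of errors is at most $\Lambda\mathcal E\le2\lambda\mathcal L$.

In a complete round with an intervention but no query and no error, the agent correctly plays $a_1$, so $F$ holds. By (9), $\mathcal I\le\mathcal N+2\lambda\mathcal L+p(\mathcal I+1)$. As $p\le1/2$,

$$\mathcal I+1\le2(\mathcal N+2\lambda\mathcal L)+2.\tag{13}$$

**5. The two alternatives.** Put

$$M_0=\min\Big\{\frac{K\Lambda}{4W},\frac{D}{768Lp}\Big\}.$$

By (8), $M_0\ge4$. If $\mathcal I+1>M_0$, then (13) gives $\mathcal N+2\lambda\mathcal L\ge M_0/4$. Since $D\ge cd/\lambda^8$ and $p\le\zeta/\Lambda$, this is the second alternative.

Otherwise (10) is at most $1/32$. The moments of the geometric distribution give

$$\mathbb E\mathcal R\ge K(\Lambda/W-1)\ge\tfrac34K\Lambda/W,\qquad\mathbb E\mathcal R^2\le2(K\Lambda/W)^2.$$

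By the Cauchy–Schwarz inequality,

$$\mathbb E\mathcal R_e\ge\mathbb E\mathcal R-\sqrt{\mathbb E\mathcal R^2/32}\ge K\Lambda/(2W).$$

Now (11) gives $\mathcal M\ge pK\Lambda/(4W)$, and (12) gives

$$\mathcal L\ge\frac{pK\Lambda^2}{16\lambda W}\ge\frac{K\Lambda\zeta}{160\lambda^4}.$$

This is the first alternative. □

**Theorem 7.2.**

**(a)** *Let $\lambda=\lceil\log_2(dK^2\Lambda/\xi)\rceil$, and suppose that (8) holds. There is a prior under which every agent satisfies*

$$\frac1K\sum_{k=1}^KV_k'\ \le\ V^*-\frac{c}{\lambda^{10}(1-\gamma)}\min\Big\{\xi,\sqrt{\frac{\xi d}{K}}\Big\}.$$

**(b)** *Let $\lambda=\lceil\log_2(d^2\Lambda/\zeta^2)\rceil$. Suppose that (8) holds and that $\zeta\le c_0\lambda^{-13}$, where $c_0$ is a sufficiently small absolute constant. There is a prior under which every agent with expected loss at most $\zeta\Lambda$ in each episode asks, in expectation, at least*

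$$\frac{c\,d\Lambda}{\lambda^{13}\zeta}$$

*queries in its first $\lceil d/\zeta\rceil$ episodes.*

**Proof.** For (a), apply Lemma 7.1 with $\zeta=\min\{\xi,\sqrt{\xi d/K}\}$, which is at least $\xi/K$. By (3), the total gap is $\mathcal L+\xi\mathcal N$. The first alternative gives the claim directly. In the second, since $\xi\le1$,

$$\mathcal L+\xi\mathcal N\ge\frac{\xi}{2\lambda}(\mathcal N+2\lambda\mathcal L)\ge\frac{c\Lambda}{\lambda^{10}}\min\Big\{\xi K,\frac{\xi d}\zeta\Big\}\ge\frac{c\Lambda K\zeta}{\lambda^{10}}.$$

For (b), apply the lemma with $\zeta'=320\lambda^4\zeta\le1$ and $K=\lceil d/\zeta'\rceil$. Its condition on $\lambda$ holds because $dK\Lambda/\zeta'\le d^2\Lambda/\zeta^2$. The assumption $\mathcal L\le K\Lambda\zeta$ excludes the first alternative and gives $2\lambda\mathcal L\le d\Lambda$. Therefore

$$\mathcal N\ge d\Lambda\Big(\frac{c}{\lambda^{13}\zeta}-1\Big),$$

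and the claim follows when $c_0$ is small enough. □

### 7.2. A POMDP in which queries never stop

The finiteness argument of [1, Theorem 6.5] uses continuity of values in the model parameters. That continuity holds at a fixed belief, but beliefs are not continuous uniformly over histories. The next result shows that the conclusion itself fails for some continuous priors when episodes have unbounded length.

**Theorem 7.3.** *For every $\gamma\in(0,1)$ there is a POMDP with $15$ states, $2$ actions, $3$ observations and one unknown parameter, uniform on $(0,1)$, with the following property. Every agent that satisfies $\mathbb E[\Delta_t\mid\mathcal F_t]\le1/4$ at all steps asks infinitely many queries almost surely.*

**Proof.** Observations are independent uniform letters from $\{\mathtt a,\mathtt b,\mathtt c\}$. The state records the last letter and a hidden mode in $\{\mathsf{idle},\mathsf L,\mathsf R,\mathsf L^*,\mathsf R^*\}$, initially idle. The mode changes only as follows.

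- On $\mathtt a$, mode $\mathsf L$ survives with the unknown probability $\theta$ and otherwise becomes idle.
- On $\mathtt b$, mode $\mathsf R$ survives with probability $1/2$ and otherwise becomes idle.
- On $\mathtt c$, mode $\mathsf L$ becomes $\mathsf L^*$, mode $\mathsf R$ becomes $\mathsf R^*$, and idle becomes $\mathsf L$ or $\mathsf R$ with equal probability.

Action *left* pays $1$ in $\mathsf L^*$, action *right* pays $1$ in $\mathsf R^*$, and all other rewards are zero. Actions do not affect the dynamics. With $g=\Pr(\mathsf L^*\mid h,\theta)-\Pr(\mathsf R^*\mid h,\theta)$, the two losses are therefore $\max\{-g,0\}$ and $\max\{g,0\}$.

After the word $\mathtt c(\mathtt a^i\mathtt b^j\mathtt c)^n$,

$$g\longrightarrow\frac{\theta^i-2^{-j}}{\theta^i+2^{-j}}\qquad\text{as }n\to\infty.$$

Given any atomless law of $\theta$, choose $i,j$ so that each side of $2^{-j/i}$ has mass greater than $0.45$. Multiply $i$ and $j$ by a large integer, and then take $n$ large. By bounded convergence, we obtain a word after which both actions have Bayes risk at least $0.4$. At such a history the agent must query with probability at least $3/8$.

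The letters are independent of $\theta$, so the posterior changes only at queries. After finitely many answers it is almost surely still atomless. At the start of any episode, choose the word just described for the current posterior. Until the next query, each episode begins with that word with a fixed positive probability. So another query occurs almost surely. Since this holds from every episode onward, there are infinitely many queries. □

The theorem applies in particular to the exact Bayes-risk rule of [1] with $\xi\le1/4$. By Theorem 6.6(a), the agent of Table 1 with a fixed threshold nevertheless asks only $O(\log\log K)$ queries in expectation on this example.

## 8. Related work

The framework and the action-selection rule are due to Doshi-Velez, Pineau and Roy [1]. Cai, Liao and Carin [6] also study POMDP learning with a costly action oracle. Without extra feedback, learning a POMDP can take exponentially many episodes [7]. Polynomial guarantees are known under revealing observations [8], or when hidden states are disclosed after each episode [9]. Our expert discloses neither states nor rewards. We know of no earlier matching upper and lower bounds for policy queries in general POMDPs.

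Several authors bound the help required by a cautious learner. Kosoy [10] treats finite classes of MDPs with traps and an imperfect advisor, and counts delegations by their information gain. Cohen, Hutter and Nanda [11] allow general environments and a countable class of stochastic demonstrators. They bound the sum of cubed query probabilities in terms of the inverse prior weight of the true demonstrator. Sekhari, Sridharan, Sun and Wu [12] handle noisy experts, with query bounds that depend on margins and the eluder dimension. These works allow less reliable experts than ours. Our bounds instead cover arbitrary priors on the continuum of POMDPs, with no margin or prior-weight term.

For finite hypothesis classes, trade-offs between mistakes and labels are familiar from label-efficient prediction [13]. Joshi et al. [14] obtain fast rates for learning from optimal demonstrations when many answers are correct and the reward class is finite.

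Our proofs use several existing ideas. Charging queries to information gain appears in the analysis of query by committee [15] and in [10]. Measuring information about a quantized model follows Dong and Van Roy [16]. The envelope in Theorem 6.6(a) resembles the optimistic discretization of [8], and Hilbert's metric is a standard tool for filter stability [17]. The use of (7) to show that limited information does not predict random parities follows Gavinsky et al. [18]. The repeated race in Theorem 7.3 adapts Freivalds' technique for probabilistic automata [19].

## 9. Discussion and conclusion

In the range covered by Theorem 7.2, the best achievable average gap is

$$\tilde\Theta\Big(\frac1{1-\gamma}\min\Big\{\xi,\sqrt{\frac{\xi\,|S||A|(|S|+|O|)}{K}}\Big\}\Big).$$

The gap $\xi/(1-\gamma)$ of [1] is thus essentially the right one for the first $d/\xi$ episodes, and can be improved thereafter. A myopic Bayes-risk rule attains the optimal rate in both regimes. Solving the full model-uncertainty POMDP could gain only logarithmic factors in the worst case.

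These results concern information rather than computation. The agent needs exact posterior samples and a POMDP solver, and both the sample size and the required precision increase as the threshold falls. The expert is assumed to be correct.

We have not optimized the logarithmic factors. Condition (8) also leaves open the exact rate for a fixed number of states as $K\to\infty$, and for a fixed discount factor. Finally, we do not know whether the quadratic dependence on $d$ in the lifetime bound of Theorem 6.6(b) is necessary.
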